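# Online Plug-and-Play Can Reproduce the Noise-Injected Batch Algorithm for Every Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Online plug-and-play (PnP) algorithms replace the full data gradient with a minibatch estimate. Their convergence theory requires regular denoisers and convex data terms. We show that neither is needed to match a batch algorithm that adds white Gaussian noise to each gradient step. We construct a corrected minibatch algorithm whose entire trajectory is within total variation distance $\delta$ of the batch trajectory, for every measurable denoiser and every momentum rule. Suppose that the component gradients deviate from their mean by at most $\nu$ and have covariance of operator norm at most $\lambda$. Then one minibatch of expected size
$$(1+\varepsilon)\lambda T+O_\varepsilon\Big(1+\nu\sqrt{T\log((2+\nu^2T)/\delta)}\Big)$$
serves the whole run, where $T$ is the sum of the squared ratios of step size to noise level. Lower bounds show that both terms are necessary when the dataset and dimension are large and $\delta$ is small. The leading constant one is optimal when the first term dominates. As a consequence, a smooth Gibbs distribution with log-Sobolev constant $\alpha$ can be sampled from about $\lambda/\alpha+\nu/\sqrt\alpha$ distinct data components, up to logarithms.

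## 1. Introduction

In large imaging problems, an image $x\in\mathbb R^n$ is observed through many blocks of measurements, such as the illuminations of a tomographic scan. The data-fidelity term is then an average
$$d(x)=\frac1I\sum_{i=1}^I d_i(x).$$
The PnP framework [1] reconstructs $x$ by alternating a step on $d$ with an image denoiser. A batch algorithm reads all $I$ components in every iteration.

Sun, Wohlberg and Kamilov [2] proposed PnP-SGD, which reads only a random minibatch. They bounded its fixed-point residual for convex components and averaged denoisers, without momentum. Their experiments suggest much more. With BM3D, for which averagedness is not established, the online algorithm gave nearly the same image quality as the batch algorithm, and momentum made it faster.

This raises a question that does not depend on fixed points: *how much data does an online algorithm need in order to behave like the batch algorithm, whatever the denoiser is?*

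An arbitrary denoiser can amplify any error in its input, so we compare distributions. We consider batch algorithms that add Gaussian noise of standard deviation $\tau_k$ to a gradient step of size $\gamma_k$. This noise is part of PnP Langevin sampling [4], and it can be added to PnP-ISTA or PnP-FISTA. The answer depends on the algorithm only through
$$T=\sum_{k=1}^t\frac{\gamma_k^2}{\tau_k^2}.\tag{1}$$
It depends on the data through a uniform bound $\nu$ on the deviations $\|\nabla d_i-\nabla d\|$ and a bound $\lambda$ on the largest eigenvalue of their covariance. Our contributions are as follows.

- We give a minibatch algorithm that can be coupled with the batch algorithm so that all their iterates are **equal** with probability $1-\delta$. It needs $(1+\varepsilon)\lambda T+\widetilde O_\varepsilon(1+\nu\sqrt T)$ components in expectation, where the tilde hides logarithms. The same components can be reused in every iteration, although the iterates depend on them. No convexity, and no continuity of the denoiser, is assumed.

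- We prove matching lower bounds for large datasets, large dimension and small $\delta$. They hold for every denoiser and for every method that chooses its components adaptively.

The gain over the usual analysis is that $\nu$ enters to the first power. Only the variance in the worst direction multiplies $T$, and this can be smaller than $\nu^2$ by a factor of order $n$.

## 2. Background

We first review related work on PnP and then work on minibatch noise.

### 2.1 Denoisers and injected noise

The analysis in [2], and its extension to incremental ADMM [3], rest on nonexpansiveness of the denoiser. Noise injection appears in PnP Langevin sampling [4] and in stochastic generative PnP [5]. Bendel *et al.* [6] inject colored noise so that the error seen by the denoiser is approximately white. Their convergence theorem assumes that the error of the denoiser output is itself white and Gaussian.

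Approximate message passing obtains Gaussian denoiser inputs from reused data by means of a memory term. For nonseparable denoisers, the guarantees in [7, 8] require random measurement matrices with independent entries and regularity of the denoiser. Our algorithm also has a memory term, but it applies to a fixed dataset with no such structure.

### 2.2 Minibatch noise

Stochastic gradient Langevin dynamics [9] adds minibatch noise on top of the injected noise. Subtracting an estimate of the minibatch covariance from the injected covariance is a known improvement [10, 11, 12], and it is our starting point. That correction leaves higher cumulants in place, and the resulting bounds are polynomial in the accuracy.

The closest work is that of Chen, Chewi, Daskalakis and Rakhlin [13]. They use rejection sampling to obtain polylogarithmic dependence on accuracy from light-tailed stochastic gradients. Their noise cost is measured by the squared norm of the noise, which corresponds to $\nu^2$ here. Ou and Wang [14] study the complexity of sampling with stochastic gradients in fixed dimension, where trace and largest eigenvalue are comparable. In adaptive data analysis, noise allows a sample of size proportional to $\sqrt t$ to answer $t$ adaptive queries accurately [15, 16]. Our second term has the same scaling, but we reproduce the joint distribution of the answers.

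Several ideas in our proof come from elsewhere. Poisson sample sizes are used as in the Poisson estimator [17]. Our weights are a Brownian version of a Bernoulli factory [18], obtained by Blackwell's sequential conditioning [19]. Approximating signed kernels by genuine ones is the theme of [20]. The matrix potential is that of Ahlswede and Winter [21].

## 3. Batch Algorithm

Algorithm 1 is PnP-ISTA with momentum and injected noise. Throughout, $g^1,g^2,\dots$ are independent $\mathcal N(0,\mathrm{Id})$ vectors, and $\|\cdot\|$ is the Euclidean or operator norm.

> **Algorithm 1: Noise-injected batch PnP**
>
> **input:** $x^0=s^0$, steps $\gamma_k$, noise levels $\tau_k$, strengths $\sigma_k$, momenta $m_k$
>
> **for** $k=1,\dots,t$:
> 1. $z^k\leftarrow s^{k-1}-\gamma_k\nabla d(s^{k-1})+\tau_kg^k$
> 2. $x^k\leftarrow \mathsf{denoise}_{\sigma_k}(z^k)$
> 3. $s^k\leftarrow x^k+m_k(x^k-x^{k-1})$

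We treat the more general recursion
$$z^k=b^k-\gamma_k\nabla d(s^{k-1})+\tau_kg^k,\qquad k=1,\dots,t,\tag{2}$$
where $b^k$ and $s^{k-1}$ are given functions of $z^1,\dots,z^{k-1}$ that do not use the data. Algorithm 1 has $b^k=s^{k-1}$. The PnP Langevin algorithm has $s^{k-1}=z^{k-1}$, $\tau_k=\sqrt{2\gamma_k}$ and
$$b^k=z^{k-1}+\gamma_k\sigma^{-2}\big(\mathsf{denoise}_\sigma(z^{k-1})-z^{k-1}\big).$$
Random initial points and randomized denoisers are covered by conditioning on their randomness.

We write $\mathbb E_i$ for the average over $i\in\{1,\dots,I\}$.

**Assumption 1.**

(a) The functions $d_i$ are differentiable, the maps $b^k$ and $s^{k-1}$ are Borel, and $\gamma_k,\tau_k>0$ are deterministic.

(b) There are a Borel set $\mathcal X\subseteq\mathbb R^n$ and known constants $0<\lambda\le\nu^2$ such that, for all $x\in\mathcal X$, the deviations $\Delta_i=\nabla d_i(x)-\nabla d(x)$ satisfy
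$$\max_i\|\Delta_i\|\le\nu,\qquad \mathbb E_i\,\Delta_i\Delta_i^\top\preceq\lambda\,\mathrm{Id}.$$

The first bound in (b) strengthens the mean-square bound used in [2]. Given the first bound, the second always holds with $\lambda=\nu^2$, but much smaller values occur. For example, let $d_i(x)=\frac n2(h_i^\top x-y_i)^2$ for an orthonormal basis $h_1,\dots,h_n$. On the set where every residual has magnitude at most $r$, we may take $\nu=2nr$ and $\lambda=nr^2$. Then $\nu^2/\lambda=4n$.

For comparison, let $\mathcal X=\mathbb R^n$ and replace $\nabla d$ in (2) by a fresh average of $B$ component gradients. The chain rule bounds the relative entropy between the two trajectories by $\nu^2T/(2B)$. Pinsker's inequality then gives distance $\delta$ with $B=\nu^2T/(4\delta^2)$ components in every iteration.

## 4. Online Algorithm

Each sampled component receives two random weights. The weight $w$ multiplies its gradient. The weight $a$ sets how much injected noise is removed in the direction of that gradient.

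### 4.1 The weights

Fix $\varepsilon\in(0,1/2]$, and let $\varphi_v$ be the density of $\mathcal N(0,v)$. For a standard Brownian motion $W$, define
$$\zeta=\inf\{a\ge1:|W_a|\le a\},\qquad \psi(w)=1+\varepsilon w-\frac{\varphi_{1-\varepsilon^2}(w-\varepsilon)}{\varphi_1(w)},$$
$$\bar\psi=\mathbb E[\psi(W_1)\mid \zeta,W_\zeta],\qquad \kappa=\operatorname{ess\,sup}|\bar\psi|.$$
Lemma 2 gives an explicit formula for $\bar\psi$ and shows that $\kappa=O(\varepsilon^3)$. Define a positive measure $\Lambda$ on pairs $(w,a)$ by
$$\int f\,d\Lambda=f(1,1)+\mathbb E\big[(\kappa+\bar\psi)\,f(W_\zeta/\varepsilon,\ \zeta/\varepsilon^2)\big].\tag{3}$$
Its mass is $1+\kappa$, because $\mathbb E\psi(W_1)=0$.

Almost all the mass lies at $(1,1)$, which gives the usual covariance correction. The rest is chosen so that
$$\int\big(e^{w\theta-a\theta^2/2}-1\big)\,d\Lambda=\theta\qquad\text{for }|\theta|\le\varepsilon/2.\tag{4}$$
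Thus a fraction $O(\varepsilon^3)$ of the minibatch cancels all the higher cumulants.

### 4.2 The algorithm and its guarantee

> **Algorithm 2: Corrected minibatch PnP**
>
> **input:** the recursion (2), $\varepsilon$, and a real number $B>0$
>
> Draw independently a pilot list of $\lceil\varepsilon B\rceil$ uniform indices, a number $J\sim\mathrm{Poisson}((1+\kappa)B)$, uniform indices $i_1,\dots,i_J$, and pairs $(w_j,a_j)\sim\Lambda/(1+\kappa)$. Set $M_0=\mathrm{Id}_J$ and $v^0=0\in\mathbb R^J$.
>
> **for** $k=1,\dots,t$:
> 1. Compute $b^k$ and $s^{k-1}$ from $z^1,\dots,z^{k-1}$.
> 2. $Y_i^k\leftarrow-(\gamma_k/\tau_k)\nabla d_i(s^{k-1})$ for each drawn index $i$
> 3. $c^k\leftarrow$ the average of $Y_i^k$ over the pilot list, and $u_i^k\leftarrow(Y_i^k-c^k)/B$
> 4. $U_k\leftarrow[\sqrt{a_1}\,u_{i_1}^k,\dots,\sqrt{a_J}\,u_{i_J}^k]$
> 5. $M_k\leftarrow M_{k-1}-U_k^\top U_k$. If $M_k$ is not positive definite, stop and report failure.
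> 6. Draw $e^k\sim\mathcal N\big(-U_kM_{k-1}^{-1}v^{k-1},\ \mathrm{Id}-U_kM_{k-1}^{-1}U_k^\top\big)$.
> 7. $v^k\leftarrow v^{k-1}+U_k^\top e^k$
> 8. $z^k\leftarrow b^k+\tau_k\big(c^k+\sum_jw_ju_{i_j}^k+e^k\big)$

The denoiser is called as often as in the batch algorithm. The correction costs $O(nJ^2+J^3)$ operations per iteration and $O(nJ+J^2)$ memory. The mean in line 6 compensates for the dependence of the iterates on the minibatch.

**Proposition 1.** *There are universal constants $C$ and $\varepsilon_0>0$ with the following property. Under Assumption 1, let $0<\varepsilon\le\varepsilon_0$ and $0<\delta<1$. With $T$ as in (1), set*
$$\ell=\log\frac{2+\nu^2T}{\varepsilon\delta},\qquad B=(1+C\varepsilon)\lambda T+C\varepsilon^{-3/2}\nu\sqrt{T\ell}.\tag{5}$$
*Algorithm 2 draws at most $(1+2\varepsilon)B+1$ indices in expectation. It can be coupled with the batch recursion (2) so that*
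$$\mathbb P\big(\text{the batch points }s^0,\dots,s^{t-1}\text{ lie in }\mathcal X\text{ and the two runs differ}\big)\le\delta,$$
*where a failure counts as a difference. In particular, if $\mathcal X=\mathbb R^n$, the two laws of $(z^1,\dots,z^t)$ are within total variation distance $\delta$.*

*Proof.* See Appendix 7.3. ∎

For $\mathcal X=\mathbb R^n$, every high-probability guarantee for the batch trajectory therefore holds for Algorithm 2, with an additional failure probability $\delta$. This includes guarantees on image quality, on residuals and on the effect of acceleration. The denoiser may be discontinuous, and the forward model may be nonlinear.

Keeping one minibatch economizes on measurements. To economize on gradient evaluations, one can draw a new minibatch in every iteration, as PnP-SGD does.

**Corollary 1.** *Under the hypotheses of Proposition 1, restart Algorithm 2 at every iteration $k$, using (5) with $\gamma_k^2/\tau_k^2$ and $\delta/t$ in place of $T$ and $\delta$. The same coupling conclusion holds. The expected total number of component gradients is at most*
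$$t+(1+2\varepsilon)\Big[(1+C\varepsilon)\lambda T+C\varepsilon^{-3/2}\nu\sqrt{tT(\ell+\log t)}\Big].$$

*Proof.* See Appendix 7.4. ∎

For the Langevin algorithm, $T=\frac12\sum_k\gamma_k$ is half the simulated time. Refining the step size therefore requires no additional measurements in Proposition 1.

**Corollary 2.** *Let $\pi\propto e^{-d-r}$, where $r$ is a known differentiable regularizer and $\nabla(d+r)$ is $L$-Lipschitz. Suppose that the $d_i$ are differentiable, that Assumption 1(b) holds on $\mathbb R^n$, and that $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$. Suppose also that an initial law $\pi_0$ with $\mathrm{KL}(\pi_0\|\pi)\le K_0$, where $K_0\ge1$, can be sampled without the data. Put $T_0=\alpha^{-1}\log(eK_0/\delta^2)$. Then $\pi$ can be sampled within total variation distance $2\delta$ from an expected*
$$O\Big(1+\lambda T_0+\nu\sqrt{T_0\log((2+\nu^2T_0)/\delta)}\Big)$$
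*distinct components.*

*Proof.* See Appendix 7.4. ∎

Up to logarithms, this is $1+\lambda/\alpha+\nu/\sqrt\alpha$. If $\lambda$ and $\alpha$ are of order one and $\nu^2$ is of order $n$, it is of order $\sqrt n$, whereas $\nu^2/\alpha$ is of order $n$. Corollary 2 counts distinct components, and each of them is evaluated many times.

## 5. Lower Bounds

Fix any recursion (2) and the parameters $n,I,\nu,\lambda$. A *$\delta$-simulator* is a randomized procedure that opens components adaptively and learns the entire function $d_i$ when it opens component $i$. Its output must be within total variation distance $\delta$ of the batch sequence $(z^1,\dots,z^t)$ whenever Assumption 1 holds with $\mathcal X=\mathbb R^n$. Let $N^*$ be its worst-case expected number of opened components.

**Proposition 2.** *Every $\delta$-simulator satisfies the following bounds, even if all $d_i$ are known to be linear.*

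*(a) If $I\ge\nu^2/\lambda$, then for every integer $1\le n_0\le n$,*
$$N^*\ge c\min\big\{I,\ \nu\sqrt{T\log(2n_0)}\big\}-2n_0I\delta,$$
*where $c>0$ is universal.*

*(b) For every $\varepsilon\in(0,1)$ there is $K\ge2$, depending only on $\varepsilon$, such that $N^*\ge(1-\varepsilon)\lambda T$ whenever $\lambda\le\nu^2/4$, $\delta\le1/K$, $\lambda T\ge K$ and $I\ge K\lambda T$.*

*Proof.* See Appendix 7.5. ∎

Suppose that the hypotheses of both parts hold, with $\varepsilon=1/2$ in (b). Suppose also that $I\ge\nu\sqrt{T\log(1/\delta)}$, $\delta\le I^{-4}$ and $n\ge\delta^{-1/2}$. For $n_0=\lfloor\delta^{-1/2}\rfloor$, the subtracted term in (a) is at most $2/I$. Moreover, Proposition 1 with $\varepsilon=\varepsilon_0$ has $\ell=O(\log(1/\delta))$. The optimal number of components in this regime is therefore
$$\Theta\Big(\lambda T+\nu\sqrt{T\log(1/\delta)}\Big).$$
When the first term dominates, part (b) shows that its leading constant is also optimal.

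Part (a) explains why injected noise is needed. As the $\tau_k$ tend to zero, $T$ tends to infinity, and an accurate simulator must open a constant fraction of the dataset.

## 6. Conclusion

For PnP algorithms with Gaussian noise injection and bounded gradient deviations, a corrected minibatch reproduces the batch trajectory for every measurable denoiser. The number of measurements it needs is optimal in the regime of Section 5.

The result transfers the behavior of the batch algorithm and does not assert that this algorithm converges. It saves measurements only when the data are redundant enough for (5) to be smaller than $I$. We have not optimized the constants or run numerical experiments.

## 7. Appendix

### 7.1 Preliminaries

We write $\varphi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$. The symbol $C'$ denotes a universal constant that may change between lines and does not depend on the constant $C$ in (5). We use two standard inequalities.

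- *Golden–Thompson.* For symmetric matrices $X$ and $Y$, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- *Bounded differences.* The average of $m$ independent centered vectors of norm at most $G$ has norm at most $G(1+\sqrt{2\ell})/\sqrt m$, except with probability $e^{-\ell}$.

A vector- or matrix-valued Borel function of $\xi=(\xi^1,\dots,\xi^t)\in\mathbb R^{nt}$ is *causal* if its $k$th block of $n$ rows depends only on $\xi^1,\dots,\xi^{k-1}$.

**Lemma 1.** *Let $\mu(\xi)\in\mathbb R^{nt}$ and $U(\xi)\in\mathbb R^{nt\times J}$ be causal, and let $\Gamma=\mathrm{Id}-UU^\top$. Generate $\xi^k=\mu^k+e^k$ using lines 5–7 of Algorithm 2. The runs that do not fail have the sub-probability density*
$$p(\xi)=\mathbf 1\{\Gamma(\xi)\succ0\}\,\varphi_{\Gamma(\xi)}(\xi-\mu(\xi)).$$
*In particular, $\int p\le1$.*

*Proof.* Fix $\xi$. The submatrix of $\Gamma$ formed by its first $k$ blocks is positive definite exactly when $M_k$ is, because $XX^\top$ and $X^\top X$ have the same nonzero eigenvalues. Hence no failure occurs along $\xi$ exactly when $\Gamma(\xi)\succ0$.

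For this fixed matrix, factor $\varphi_\Gamma$ into the conditional densities of successive blocks. Apply the Schur complement formula and the identity
$$X^\top(\mathrm{Id}-XX^\top)^{-1}=(\mathrm{Id}-X^\top X)^{-1}X^\top,$$
with $X$ equal to the first $k-1$ blocks of $U$. The $k$th factor has the mean and covariance in line 6. By causality these depend only on earlier blocks of $\xi$, so the factors are the transition densities of the procedure. ∎

For $h\ge0$ and $ah<1$, define
$$R(w,a;\theta,h)=\frac1{\sqrt{1-ah}}\exp\Big(\frac{2w\theta-w^2h-a\theta^2}{2(1-ah)}\Big).$$
The determinant and inverse formulas for a rank-one update give
$$\frac{\varphi_{\Gamma-auu^\top}(e-wu)}{\varphi_\Gamma(e)}=R\big(w,a;\ u^\top\Gamma^{-1}e,\ u^\top\Gamma^{-1}u\big).\tag{6}$$

### 7.2 Properties of the weights

**Lemma 2.** *There is a universal $C_1$ such that $\kappa\le C_1\varepsilon^3$. Moreover, let $A\ge1$, $|\theta|\le\varepsilon/2$, $0\le h\le\varepsilon^2/(2A)$ and $0\le\beta\le\varepsilon^2/16$. With $R=R(w,a;\theta,h)$,*
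$$\Big|\int_{a\le A/\varepsilon^2}R\,d\Lambda-(1+\kappa+\theta)\Big|\le C_1e^{-A/16},\tag{7}$$
$$\int_{a\le A/\varepsilon^2}(e^{\beta a}-1)R\,d\Lambda\le(1+C_1\varepsilon)\beta.\tag{8}$$

*Proof.* **The size of $\psi$.** Completing the square gives $\psi(w)=1+\varepsilon w-H(\varepsilon w,\varepsilon^2)$, where
$$H(x,v)=(1-v)^{-1/2}\exp\Big(\frac12-\frac{(1-x)^2}{2(1-v)}\Big).$$
The partial derivatives of $H$ of order at most three are bounded on $\mathbb R\times[0,1/4]$. At the origin, $H=H_x=1$ and $H_{xx}=H_v=0$. Hence $|H(x,v)-1-x|\le C'(|x|^3+v|x|+v^2)$, and so
$$|\psi(w)|\le C'\varepsilon^3(1+|w|^3).\tag{9}$$

**The size of $\kappa$.** If $|W_1|\le1$, then $\zeta=1$ and $\bar\psi=\psi(W_1)$. Suppose that $W_1=1+x$ with $x>0$. Then $W_\zeta=\zeta$, and $y=\zeta-1$ is the time at which a Brownian motion with drift $-1$, started at $x$, first reaches zero. By the inverse Gaussian formula, the joint density of $(x,y)$ is
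$$\varphi_1(1+x)\frac{x}{\sqrt{2\pi y^3}}e^{-(x-y)^2/(2y)}=\frac{e^{-(1+y)/2}}{2\pi y^{3/2}}\;x\,e^{-x^2(1+y)/(2y)}.$$
Thus, given $\zeta$, the variable $x$ has the law of $\sqrt{1-1/\zeta}\,X$, where $X$ has density $xe^{-x^2/2}$ on $(0,\infty)$. The case $W_1<-1$ is symmetric. On $\{\zeta>1\}$ we obtain
$$\bar\psi=\int_0^\infty\psi\Big(\operatorname{sgn}(W_\zeta)\big(1+x\sqrt{1-1/\zeta}\big)\Big)\,xe^{-x^2/2}\,dx.$$
Together with (9), this proves $\kappa\le C'\varepsilon^3$.

**A change of measure.** Put $\theta'=\theta/\varepsilon$, $h'=h/\varepsilon^2$ and
$$R'(w,a)=R(w,a;\theta',h')=R(w/\varepsilon,a/\varepsilon^2;\theta,h).$$
For $h'>0$,
$$R'(w,a)=\frac{\varphi_{1/h'-a}(\theta'/h'-w)}{\varphi_{1/h'}(\theta'/h')}.$$
Therefore $R'(W_a,a)$, $0\le a\le A$, is the density process of the law $Q$ of a Brownian bridge that ends at $\theta'/h'$ at time $1/h'\ge2A$. For $h'=0$, it is the density process of Brownian motion with drift $\theta'$. In both cases, $W_a\sim\mathcal N(a\theta',a(1-ah'))$ under $Q$. Since $|\theta'|\le1/2$,
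$$Q(\zeta>a)\le Q(|W_a|>a)\le2e^{-a/8},\qquad1\le a\le A.\tag{10}$$

**Proof of (7).** The variable $R'(W_\zeta,\zeta)\mathbf 1\{\zeta\le A\}$ is a bounded function of $(\zeta,W_\zeta)$. We may therefore replace $\bar\psi$ by $\psi(W_1)$ in (3). Optional stopping gives
$$\int_{a\le A/\varepsilon^2}R\,d\Lambda=R(1,1;\theta,h)+\mathbb E_Q[\kappa+\psi(W_1);\ \zeta\le A].$$
By the Gaussian convolution identity,
$$\int\varphi_{1-\varepsilon^2}(w-\varepsilon)R'(w,1)\,dw=R'(\varepsilon,\varepsilon^2)=R(1,1;\theta,h).$$
Hence $\mathbb E_Q\psi(W_1)=1+\theta-R(1,1;\theta,h)$. The left side of (7) thus equals $|\mathbb E_Q[\kappa+\psi(W_1);\ \zeta>A]|$. By Cauchy–Schwarz, (9) and (10), it is at most $C'e^{-A/16}$. Taking $h=0$ and $A\to\infty$ also proves (4).

**Proof of (8).** The atom contributes $(e^\beta-1)R(1,1;\theta,h)\le(1+C'\varepsilon)\beta$. Since $0\le\kappa+\bar\psi\le2\kappa$, the rest contributes at most
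$$2\kappa\,\mathbb E_Q\big[e^{\beta\zeta/\varepsilon^2}-1;\ \zeta\le A\big]\le\frac{2\kappa\beta}{\varepsilon^2}\,\mathbb E_Q\big[\zeta e^{\zeta/16};\ \zeta\le A\big]\le C'\varepsilon\beta,$$
where the last step uses (10). ∎

### 7.3 Proof of Proposition 1

We compare the densities of the two algorithms at each fixed path. Along a fixed path all gradients are fixed vectors, so the regularity of the denoiser plays no role.

Take $C\ge2(C_1+4)$, to be enlarged in Step 5. Then take $\varepsilon_0\le1/C$ small enough that $\kappa\le\varepsilon$. The expected number of indices is $(1+\kappa)B+\lceil\varepsilon B\rceil\le(1+2\varepsilon)B+1$. Note that $\ell\ge1$. Set
$$\rho=\frac{2\nu\sqrt T}{B},\qquad A=\frac{\varepsilon^3}{2\rho^2},\qquad\eta=\frac{\varepsilon^2}{16\rho^2}.$$
By (5), $A\ge C^2\ell/8\ge1$. Also $\eta\varepsilon=A/8$.

**Step 1: normalization and the pilot list.** The change of variables $\xi^k=(z^k-b^k)/\tau_k$ is a Borel bijection of paths, inverted one block at a time. Stacking the blocks $Y_i^k$ gives causal maps $Y_i(\xi)$ for all $i$. With $\bar Y=\mathbb E_iY_i$, the batch path has density
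$$q(\xi)=\varphi_{\mathrm{Id}}(\xi-\bar Y(\xi)).$$

Let $\mathcal G_0$ be the set of paths for which $s^0,\dots,s^{t-1}\in\mathcal X$. On $\mathcal G_0$ we have $\|Y_i-\bar Y\|\le\nu\sqrt T$. For a unit vector $f=(f^1,\dots,f^t)$, the Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E_i\langle f,Y_i-\bar Y\rangle^2\le\Big(\sum_k\|f^k\|\sqrt\lambda\,\frac{\gamma_k}{\tau_k}\Big)^2\le\lambda T.$$

Let $c(\xi)$ be the stacked pilot average, and define
$$\mathcal G=\{\xi\in\mathcal G_0:\|c-\bar Y\|^2\le\varepsilon B\}.$$
For each fixed $\xi\in\mathcal G_0$, the bounded-differences inequality gives $\|c-\bar Y\|^2\le6\nu^2T\ell/(\varepsilon B)\le\varepsilon B$, except with probability $e^{-\ell}$. Therefore
$$\mathbb E_{\rm pilot}\int_{\mathcal G_0\setminus\mathcal G}q\le e^{-\ell}.\tag{11}$$

Fix the pilot list until Step 5. Put $u_i=(Y_i-c)/B$ and $V=B\,\mathbb E_iu_iu_i^\top$. On $\mathcal G$ we have $\|u_i\|\le\rho$ and
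$$\|V\|\le\frac{\lambda T}B+\varepsilon\le1-\frac{C\varepsilon}2+\varepsilon\le1-(C_1+3)\varepsilon.$$
Also $\operatorname{tr}V\le B\rho^2\le B\varepsilon^3/2$. Consequently, on $\mathcal G$,
$$(1+C_1\varepsilon)\|V\|\le1-2\varepsilon,\qquad(1+C_1\varepsilon)\operatorname{tr}V\le(1-2\varepsilon)(1+B).\tag{12}$$

**Step 2: interpolation.** For a finite list $\Pi$ of triples $(i,w,a)$ and $\omega\in[0,1]$, define the following functions of $\xi$:
$$S=\sum_\Pi a\,u_iu_i^\top,\qquad\Gamma=\mathrm{Id}-S,\qquad e=\xi-c-\sum_\Pi w\,u_i-(1-\omega)B\,\mathbb E_iu_i,$$
$$p=\mathbf 1\{\Gamma\succ0\}\varphi_\Gamma(e).$$
By Lemma 1, $\int p\,d\xi\le1$ for every $\Pi$ and $\omega$.

To keep $\Gamma$ away from singularity, we introduce
$$E_\omega=\exp\big(-\eta[\varepsilon+\omega(1-2\varepsilon)]\big),\qquad\Psi=E_\omega\big[\operatorname{tr}(e^{\eta S}-\mathrm{Id})+1+B\big],$$
$$F_\omega(\Pi)=p\,(1-\Psi)_+.$$
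If $\Psi<1$, then $e^{\eta\|S\|}<1/E_\omega\le e^{\eta(1-\varepsilon)}$, and hence $\Gamma\succ\varepsilon\,\mathrm{Id}$.

Let triples arrive during $\omega\in[0,1]$ as a Poisson process with intensity $B\cdot\mathrm{Unif}\otimes\Lambda$. Let $\Pi_\omega$ be the list at time $\omega$. Then $\Pi_1$ has the law of the minibatch in Algorithm 2. By Lemma 1, the runs of that algorithm that do not fail have density $\bar p=\mathbb E\,p$, evaluated at $\omega=1$ and $\Pi=\Pi_1$. At the two endpoints,
$$\mathbb EF_1(\Pi_1)\le\bar p,\qquad F_0(\varnothing)\ge\big(1-(1+B)e^{-A/8}\big)q.\tag{13}$$

Fix $\xi\in\mathcal G$. Either $F_\omega(\Pi)$ vanishes for all $\omega$, or $\Gamma\succ\varepsilon\,\mathrm{Id}$. It follows that $F_\omega(\Pi)$ is bounded and Lipschitz in $\omega$, uniformly in $\Pi$. The jump rate is finite, so Dynkin's formula gives
$$\mathbb EF_1(\Pi_1)-F_0(\varnothing)=\int_0^1\mathbb E\,\mathcal D_\omega(\Pi_\omega)\,d\omega,\tag{14}$$
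where, with $\partial_\omega$ denoting the right derivative,
$$\mathcal D_\omega(\Pi)=\partial_\omega F_\omega(\Pi)+B\,\mathbb E_i\int\big[F_\omega(\Pi+(i,w,a))-F_\omega(\Pi)\big]\,d\Lambda.$$

**Step 3: a lower bound on $\mathcal D$.** If $\Psi\ge1$, then $F=0$, and $\mathcal D\ge0$ because $F$ is nonnegative. Suppose that $\Psi<1$. Put
$$\theta_i=u_i^\top\Gamma^{-1}e,\qquad h_i=u_i^\top\Gamma^{-1}u_i\le\frac{\rho^2}\varepsilon=\frac{\varepsilon^2}{2A}.$$
Direct differentiation gives $\partial_\omega F=-FB\,\mathbb E_i\theta_i+\eta(1-2\varepsilon)p\Psi$. Thus
$$\mathcal D=\eta(1-2\varepsilon)p\Psi+B\,\mathbb E_i\mathcal D_i,\qquad\mathcal D_i=\int F(\Pi+(i,w,a))\,d\Lambda-(1+\kappa+\theta_i)F.\tag{15}$$

If $u_i=0$, then $\mathcal D_i=0$. If $|\theta_i|>\varepsilon/2$, we use the crude bound $\mathcal D_i\ge-(2+|\theta_i|)p$.

In the remaining case, put $\beta_i=\eta\|u_i\|^2\le\varepsilon^2/16$. By Golden–Thompson, adding the triple $(i,w,a)$ increases $\Psi$ by at most
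$$\Delta\Psi=E_\omega\,(e^{\beta_ia}-1)\,\frac{u_i^\top e^{\eta S}u_i}{\|u_i\|^2}.$$
For $a\le A/\varepsilon^2$ we have $ah_i\le1/2$, so the updated $\Gamma$ is positive definite. Then (6) gives
$$F(\Pi+(i,w,a))\ge p\,R(w,a;\theta_i,h_i)\,(1-\Psi-\Delta\Psi).$$
For larger $a$ we use $F\ge0$. Integrating with (7) and (8) yields
$$\mathcal D_i\ge-C_1e^{-A/16}p-(1+C_1\varepsilon)\,\eta\,p\,E_\omega\,u_i^\top e^{\eta S}u_i.\tag{16}$$

Since $e^{\eta S}\succeq\mathrm{Id}$,
$$B\,\mathbb E_i\,u_i^\top e^{\eta S}u_i=\operatorname{tr}(e^{\eta S}V)\le\|V\|\operatorname{tr}(e^{\eta S}-\mathrm{Id})+\operatorname{tr}V.$$
By (12), the last terms of (16) therefore contribute at least $-\eta(1-2\varepsilon)p\Psi$ to $B\,\mathbb E_i\mathcal D_i$. The first term in (15) cancels this loss. We conclude that, for all $\xi\in\mathcal G$,
$$\mathcal D\ge-B\,p\,\mathbf 1\{\Psi<1\}\Big(C_1e^{-A/16}+\mathbb E_i\big[(2+|\theta_i|)\mathbf 1\{|\theta_i|>\varepsilon/2\}\big]\Big).\tag{17}$$

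**Step 4: integration over paths.** Fix $\Pi$, $\omega$ and $i$. For a real number $x$, formula (6) with $a=0$ gives
$$p\,e^{x\theta_i-x^2h_i/2}=\varphi_\Gamma(e-xu_i)\qquad\text{on }\{\Gamma\succ0\}.$$
The shifted mean is causal, so by Lemma 1 this function has integral at most one. With $x=\pm A/\varepsilon$ and the bound on $h_i$, we obtain
$$\int_{\mathcal G\cap\{\Psi<1\}}p\,e^{A|\theta_i|/\varepsilon}\,d\xi\le2e^{A/4}.$$
Because $A/\varepsilon\ge1$,
$$(2+|\theta|)\mathbf 1\{|\theta|>\varepsilon/2\}\le3e^{A|\theta|/\varepsilon-A/2}.$$
The absolute value of the right side of (17) therefore has integral at most $B(C_1e^{-A/16}+6e^{-A/4})$ over $\mathcal G$. Combining this with (13), (14) and Tonelli's theorem gives
$$\int_{\mathcal G}(q-\bar p)_+\,d\xi\le C'(1+B)e^{-A/16}.\tag{18}$$

**Step 5: the coupling.** From $\lambda\le\nu^2$, $C\varepsilon\le1$ and the definition of $\ell$, we have $1+B\le(3+C)e^{2\ell}$. Since $A\ge C^2\ell/8$ and $\ell\ge1$, the right side of (18) is at most $e^{-\ell}$ for a sufficiently large universal $C$.

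Let $p^*=\mathbb E_{\rm pilot}\,\bar p$. By Jensen's inequality, (11) and (18),
$$\int_{\mathcal G_0}(q-p^*)_+\le2e^{-\ell}\le\delta.$$
Both laws dominate the measure with density $\min(q,p^*)$. Couple them so that they agree on this common part. The probability that the batch path lies in $\mathcal G_0$ and the runs differ is then at most $\delta$. ∎

### 7.4 Proofs of Corollaries 1 and 2

For Corollary 1, suppose that the runs agree before iteration $k$ and that $s^{k-1}\in\mathcal X$. Conditionally on their common past, Proposition 1 for one iteration couples the next iterates, except with probability $\delta/t$. A union bound gives the coupling. The count follows by summing (5) over $k$ and using $\sum_k\gamma_k/\tau_k\le\sqrt{tT}$.

For Corollary 2, we use a theorem of Vempala and Wibisono [22]. Let $\pi\propto e^{-f}$, where $\nabla f$ is $L$-Lipschitz. Suppose that relative entropy with respect to $\pi$ is at most $1/(2\alpha)$ times relative Fisher information, which is the log-Sobolev inequality. For $0<\gamma\le\alpha/(4L^2)$, the law $\pi_t$ of the iteration $z^k=z^{k-1}-\gamma\nabla f(z^{k-1})+\sqrt{2\gamma}\,g^k$ satisfies
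$$\mathrm{KL}(\pi_t\|\pi)\le e^{-\alpha\gamma t}\,\mathrm{KL}(\pi_0\|\pi)+8\gamma nL^2/\alpha.$$

Take $f=d+r$, $\gamma=\min\{1/\alpha,\ \alpha\delta^2/(8nL^2)\}$ and $t=\lceil\log(K_0/\delta^2)/(\alpha\gamma)\rceil$. By Pinsker's inequality, $\pi_t$ is within $\delta$ of $\pi$. The iteration has the form (2), with $b^k=z^{k-1}-\gamma\nabla r(z^{k-1})$ and $T=t\gamma/2\le T_0$. Proposition 1 with $\varepsilon=\varepsilon_0$, applied conditionally on $z^0$, completes the proof. ∎

### 7.5 Proof of Proposition 2

Take $d_i(x)=\langle f_i,x\rangle$, and let $\bar f=\mathbb E_if_i$. For the batch recursion, whatever the denoiser is,
$$Z=\frac1{\sqrt T}\sum_k\frac{\gamma_k}{\tau_k^2}(b^k-z^k)\sim\mathcal N(\sqrt T\bar f,\mathrm{Id}).$$
The same statistic, computed from the output of the simulator, is within $\delta$ of this law. Let $\mathbf e_j$ be the coordinate vectors.

**Part (a).** The null instance has all $f_i=0$. Fix $i$, and consider the $2n_0$ alternatives in which $f_i=\pm\nu\mathbf e_j$ for some $j\le n_0$ and all other components vanish. Their deviations have norm at most $\nu$ and covariance at most $(\nu^2/I)\mathrm{Id}\preceq\lambda\,\mathrm{Id}$. Their target laws are $\mathcal N(\pm a\mathbf e_j,\mathrm{Id})$, where $a=\nu\sqrt T/I$.

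Partition $\mathbb R^n$ into sets $\mathcal E_{j,\pm}$. On $\mathcal E_{j,\pm}$, coordinate $j$ has the largest magnitude among the first $n_0$ coordinates and has sign $\mp$. Ties are broken by a fixed rule. Runs that never open component $i$ are the same under the null instance and under all these alternatives. Therefore
$$\mathbb P_{\rm null}(i\text{ is not opened})\le\sum_{j,\pm}\Big[\mathcal N(\pm a\mathbf e_j,\mathrm{Id})(\mathcal E_{j,\pm})+\delta\Big]\le\mathbb E\,e^{-a\max_{j\le n_0}|g_j|}+2n_0\delta,$$
where $g$ is standard Gaussian. The last step uses the likelihood ratio $e^{\pm ag_j-a^2/2}$.

The median of $\max_{j\le n_0}|g_j|$ is at least $c'\sqrt{\log(2n_0)}$ for a universal $c'>0$. Hence, under the null instance, component $i$ is opened with probability at least
$$\tfrac14\min\big\{1,\ c'a\sqrt{\log(2n_0)}\big\}-2n_0\delta.$$
Summing over $i$ proves (a).

**Part (b).** Let $f_i=\chi_i\sqrt\lambda\,\mathbf e_1$, where the $\chi_i$ are independent signs. Their mean is $0$ under a law $\mathbb P_0$ and $(\lambda T)^{-1/2}$ under a law $\mathbb P_1$. Every realization satisfies Assumption 1, since $2\sqrt\lambda\le\nu$.

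Under $\mathbb P_j$, the first coordinate of $\sqrt T\bar f$ has mean $j$ and variance at most $\lambda T/I\le1/K$. The law $Q_j$ of the first coordinate of the simulated statistic is therefore within $K^{-1}+K^{-1/2}$ of $\mathcal N(j,1)$ in total variation. Relative entropy is jointly lower semicontinuous, and $\mathrm{KL}(\mathcal N(0,1)\|\mathcal N(1,1))=1/2$. Thus, for $K$ large in terms of $\varepsilon$,
$$\mathrm{KL}(Q_0\|Q_1)\ge\tfrac12(1-\varepsilon/2).$$

Each newly opened component reveals one independent sign. The chain rule and the data-processing inequality give
$$\mathrm{KL}(Q_0\|Q_1)\le-\frac{N^*}2\log\Big(1-\frac1{\lambda T}\Big)\le\frac{N^*}{2(\lambda T-1)}.$$
Hence $N^*\ge(1-\varepsilon/2)(\lambda T-1)\ge(1-\varepsilon)\lambda T$ once $K\ge2/\varepsilon$. ∎

## References

[1] S. V. Venkatakrishnan, C. A. Bouman and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

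[2] Y. Sun, B. Wohlberg and U. S. Kamilov, "An online plug-and-play algorithm for regularized image reconstruction," arXiv:1809.04693, 2018.

[3] Y. Sun, Z. Wu, X. Xu, B. Wohlberg and U. S. Kamilov, "Scalable plug-and-play ADMM with convergence guarantees," *IEEE Trans. Comput. Imaging*, 2021.

[4] R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus and M. Pereyra, "Bayesian imaging using plug & play priors: when Langevin meets Tweedie," *SIAM J. Imaging Sci.*, 2022.

[5] C. Y. Park *et al.*, "Stochastic generative plug-and-play priors," arXiv:2604.03603, 2026.

[6] M. C. Bendel, S. K. Shastri, R. Ahmad and P. Schniter, "Solving inverse problems using diffusion with iterative colored renoising," arXiv:2501.17468, 2025.

[7] R. Berthier, A. Montanari and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, 2020.

[8] M. Lovig, T. Wang and Z. Fan, "On universality of non-separable approximate message passing algorithms," arXiv:2506.23010, 2025.

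[9] M. Welling and Y. W. Teh, "Bayesian learning via stochastic gradient Langevin dynamics," *ICML*, 2011.

[10] S. Ahn, A. Korattikara and M. Welling, "Bayesian posterior sampling via stochastic gradient Fisher scoring," *ICML*, 2012.

[11] S. J. Vollmer, K. C. Zygalakis and Y. W. Teh, "Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics," *J. Mach. Learn. Res.*, 2016.

[12] A. Das, D. Nagaraj and A. Raj, "Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms," *COLT*, 2023.

[13] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," preprint, 2026.

[14] W. Ou and X. Wang, "Tight sampling complexity with stochastic gradient oracles in fixed dimensions," arXiv:2609.12590, 2026.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

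[16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman, "Algorithmic stability for adaptive data analysis," *STOC*, 2016.

[17] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead, "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *J. R. Stat. Soc. B*, 2006.

[18] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[19] D. Blackwell, "Conditional expectation and unbiased sequential estimation," *Ann. Math. Statist.*, 1947.

[20] M. Lou, G. Bresler and A. Pananjady, "Computationally efficient reductions between some statistical models," preprint, 2024.

[21] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, 2002.

[22] S. Vempala and A. Wibisono, "Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices," *NeurIPS*, 2019.
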